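# A short convergence proof for the fixed point algorithm for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando computed a Lipschitz constant for the iteration map of the fixed point algorithm for quasi-equilibrium problems. They assume monotonicity and Lipschitz conditions on the gradient of the bifunction, and Lipschitz dependence of the subproblem minimizers on the point that defines the constraints. When the constant is below one, the problem has a unique solution and the algorithm converges linearly. We give a shorter proof of this theorem with the same assumptions and the same constant. It rests on one elementary inequality, obtained by moving two minimizers towards each other, and uses neither first-order optimality conditions nor subgradients. The same inequality yields their five other convergence theorems, each under its original assumptions.

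**Keywords.** Quasi-equilibrium problem, fixed point algorithm, strong convexity, linear convergence.

## 1 Introduction

Given $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\rightrightarrows\mathbb R^n$, the *quasi-equilibrium problem* asks for a point $\bar x$ such that

$$\bar x\in C(\bar x)\qquad\text{and}\qquad f(\bar x,y)\ge 0\quad\text{for all } y\in C(\bar x).\tag{QEP}$$

The standing assumptions are those of Bigi and Passacantando [2]. Every set $C(x)$ is nonempty, closed and convex. The bifunction $f$ is continuous with $f(x,x)=0$, and all the functions $f(x,\cdot)$ are $\tau$-convex for some $\tau\ge0$. A function $p$ is *$\sigma$-convex* if $p-\sigma\|\cdot\|^2/2$ is convex, or equivalently if

$$p((1-t)a+tb)\le(1-t)p(a)+tp(b)-\frac\sigma2\,t(1-t)\|a-b\|^2\tag{1}$$

for all $a,b\in\mathbb R^n$ and $t\in[0,1]$.

Fix $\alpha>-\tau$ and put

$$g_x(y)=f(x,y)+\frac\alpha2\|y-x\|^2 .$$

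This function is continuous and $(\alpha+\tau)$-convex with $\alpha+\tau>0$. It therefore has exactly one minimizer $m(x,X)$ on each nonempty closed convex set $X$. Let $S_\alpha(x)=m(x,C(x))$.

**Fixed point algorithm**

---

0. Take any $x^0\in\mathbb R^n$.
1. For $k=0,1,\dots$ compute $x^{k+1}=S_\alpha(x^k)$, and stop as soon as $x^{k+1}=x^k$.

---

If the algorithm stops, we regard the sequence as constant from then on.

The main result of [2], Theorem 3.1 below, bounds the Lipschitz constant of $S_\alpha$ under the assumptions (MG), (LG) and (LB) recalled in the next two sections. If the bound is below one, it also gives existence, uniqueness and linear convergence.

Our proof is contained in Sections 3.1 and 3.2. Apart from (1), it uses only the mean value theorem and Banach's contraction principle. Sections 3.3 and 4 derive the other five convergence theorems of [2] from the same lemmas. The underlying ideas are classical and are credited in Remarks 3.1 and 3.2. Our contribution is the shorter route to the main theorem and the reduction of all six theorems to one inequality.

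## 2 Monotonicity and Lipschitz conditions

We keep the labels of [2]. Each condition is required for all $u,v,w\in\mathbb R^n$. The first two include the continuous differentiability of every $f(u,\cdot)$, whose gradient is denoted by $\nabla_2f(u,\cdot)$.

**(MG)** $\langle\nabla_2f(u,w)-\nabla_2f(v,w),u-v\rangle\ge\nu\|u-v\|^2$, where $\nu\in\mathbb R$;

**(LG)** $\|\nabla_2f(u,w)-\nabla_2f(v,w)\|\le L\|u-v\|$, where $L\ge0$;

**(M)** $f(u,v)+f(v,u)\le-\mu\|u-v\|^2$, where $\mu\in\mathbb R$;

**(PM)** $f(u,v)\ge0$ implies $f(v,u)\le-\rho\|u-v\|^2$, where $\rho\in\mathbb R$;

**(T)** $f(u,w)\le f(u,v)+f(v,w)+T_1\|u-v\|^2+T_2\|v-w\|^2$, where $T_1,T_2>0$.

The last three play no part in the main theorem.

## 3 Convergence under (LB)

### 3.1 Comparison of minima

The dependence on the constraints is controlled by the following condition.

**Assumption (LB):** there is $\Lambda(\alpha)\ge0$ such that

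$$\|m(x,C(z))-m(x,C(z'))\|\le\Lambda(\alpha)\|z-z'\|\qquad\forall\,x,z,z'\in\mathbb R^n.$$

The dependence on the objective is controlled by the next inequality.

**Lemma 3.1.** *Let $p$ be $\sigma$-convex and $q$ be $\sigma'$-convex. If $a$ minimizes $p$ and $b$ minimizes $q$ on the same convex set, then*

$$\frac{\sigma+\sigma'}2\|a-b\|^2\le(p-q)(b)-(p-q)(a).$$

*Proof.* Move $a$ and $b$ towards each other. For $t\in(0,1)$, minimality and (1) give

$$\begin{aligned}p(a)+q(b)&\le p((1-t)a+tb)+q((1-t)b+ta)\\&\le(1-t)[p(a)+q(b)]+t[p(b)+q(a)]-\frac{\sigma+\sigma'}2\,t(1-t)\|a-b\|^2.\end{aligned}$$

Subtract $p(a)+q(b)$, divide by $t$ and let $t\downarrow0$. □

We also need the auxiliary problem principle (see [1]), which identifies solutions with fixed points. It is used without proof in [2].

**Lemma 3.2.** *Let $X$ be closed and convex and let $x\in X$. Then $m(x,X)=x$ if and only if $f(x,y)\ge0$ for all $y\in X$.*

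*Proof.* The convex functions $f(x,\cdot)$ and $g_x$ vanish at $x$, so we must show that if one is nonnegative on $X$, then so is the other. Call them $p$ and $q$ in either order, so that $q=p+c\|\cdot-x\|^2$ with $c=\pm\alpha/2$. If $p\ge0$ on $X$, then for $y\in X$ and $t\in(0,1)$

$$t\,q(y)\ge q(x+t(y-x))\ge c\,t^2\|y-x\|^2 .$$

Divide by $t$ and let $t\downarrow0$. □

### 3.2 The contraction theorem

**Theorem 3.1** ([2, Theorem 3.1]). *Let $\alpha>-\tau$ and assume (MG), (LG) and (LB). Put*

$$r_1(\alpha)=\begin{cases}\dfrac{L-\alpha}{\alpha+\tau}&\text{if }\alpha\in(-\tau,0],\\[2ex]\dfrac{\sqrt{\alpha^2-2\alpha\nu+L^2}}{\alpha+\tau}&\text{if }\alpha>0.\end{cases}$$

*a) The map $S_\alpha$ is $(\Lambda(\alpha)+r_1(\alpha))$-Lipschitz continuous on $\mathbb R^n$.*

*b) If $\Lambda(\alpha)+r_1(\alpha)<1$, then (QEP) has exactly one solution $\bar x$. From any starting point the iterates converge to $\bar x$, and*

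$$\|x^{k+1}-\bar x\|\le[\Lambda(\alpha)+r_1(\alpha)]\,\|x^k-\bar x\|\qquad\forall\,k\in\mathbb N.$$

*Proof.* a) Fix $u,v\in\mathbb R^n$ and let $h=u-v$. The gradient of $g_u-g_v$ at any point $w$ is $e-\alpha h$, where $e=\nabla_2f(u,w)-\nabla_2f(v,w)$. Since $\|e\|\le L\|h\|$ and $\langle e,h\rangle\ge\nu\|h\|^2$, we have

$$\|e-\alpha h\|\le(L-\alpha)\|h\|\ \text{ if }\alpha\le0,\qquad\|e-\alpha h\|^2\le(L^2-2\alpha\nu+\alpha^2)\|h\|^2\ \text{ if }\alpha>0.$$

By the mean value theorem, $g_u-g_v$ is Lipschitz continuous with constant $(\alpha+\tau)r_1(\alpha)\|h\|$.

Let $X$ be any nonempty closed convex set, $a=m(u,X)$ and $b=m(v,X)$. Lemma 3.1 with $p=g_u$ and $q=g_v$ gives $(\alpha+\tau)\|a-b\|^2\le(\alpha+\tau)r_1(\alpha)\|h\|\|a-b\|$, that is,

$$\|m(u,X)-m(v,X)\|\le r_1(\alpha)\|u-v\|.\tag{2}$$

Now (LB) and (2) with $X=C(v)$ yield

$$\|S_\alpha(u)-S_\alpha(v)\|\le\|S_\alpha(u)-m(u,C(v))\|+\|m(u,C(v))-S_\alpha(v)\|\le[\Lambda(\alpha)+r_1(\alpha)]\|u-v\|.$$

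b) By Lemma 3.2, the solutions of (QEP) are the fixed points of $S_\alpha$. By a), this map is a contraction of $\mathbb R^n$, so Banach's principle gives all the claims. □

**Remark 3.1. (Comparison with the original proof)**
The only earlier proof of Theorem 3.1 that we know is the one in [2]. It writes a variational inequality for each minimizer and adds the two. It then derives a third inequality from the strong monotonicity of $\nabla_2f(u,\cdot)$, adds that as well, and applies the Cauchy–Schwarz inequality. The stability lemma [2, Lemma 3.1] could shorten this argument, but it is proved by the same means. Four of the other five theorems rely on a second technique, based on subgradients [2, Lemma 3.2].

Here Lemma 3.1 replaces both techniques, and it follows directly from the definition (1). We have kept from [2] the final splitting through $m(u,C(v))$. The expansion of $\|e-\alpha h\|^2$ also appears there, and is standard for projection methods [6, Theorem 12.1.2].

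**Remark 3.2. (Comparison with related arguments)**
Lemma 3.1 is not new in substance, since it is the sum of two quadratic growth inequalities. Such sums are common in stability theory, see for example [5, Proposition 2.2]. The device of moving two minimizers towards each other comes from Bousquet and Elisseeff [4, Lemma 20]. Bounding the distance between minimizers by the Lipschitz constant of the difference of the objectives is the idea of [3, Proposition 4.32]. That result uses the growth of only one objective and would give $2r_1(\alpha)$ in (2).

For constant $C$ and $\alpha>0$, Hai [7] proved contractivity under strong monotonicity and a strengthened form of (T); see [8, Theorem 2]. In the same setting, Muu and Le [8, proof of Theorem 4] add two proximal inequalities and obtain our case $p=g_u$, $q=g_v$ with $\tau=0$.

**Remark 3.3. (Nonsmooth bifunctions)**
Assumptions (MG) and (LG) served only to estimate the difference $g_u-g_v$. They can be replaced by the requirement that $g_u-g_v$ be $(\alpha+\tau)r\|u-v\|$-Lipschitz continuous for all $u,v$, with a fixed $r\ge0$. Theorem 3.1 then holds with $r$ in place of $r_1(\alpha)$, by the same proof and with no differentiability.

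**Example 3.1.** Let $f(x,y)=|y|-|x|+x(y-x)$ and $C(x)=[0,1]+\beta x$ with $\beta\in(0,1)$. In [2, Example 3.2] these data illustrate a problem that is out of reach of Theorem 3.1, because $f$ is not differentiable. For $\alpha=1$ we have $g_x(y)=|y|+y^2/2-|x|-x^2/2$, so $g_u-g_v$ is constant and we may take $r=0$. Moreover, $m(x,C(z))$ is the point of $[\beta z,1+\beta z]$ nearest to $0$, so (LB) holds with $\Lambda(1)=\beta$. Remark 3.3 gives existence, uniqueness and convergence with rate $\beta$.

### 3.3 Convergence to a given solution

The remaining theorems of [2] assume that a solution exists. They involve three sets of hypotheses:

**(H1)** (MG), (LG) and $\alpha>-\tau$;

**(H2)** (M), (T) and $\alpha\ge2T_2$;

**(H3)** (PM), (T), $\alpha\ge2T_1$ and $\tau+2(\rho-T_2)>0$.

The corresponding rates are $r_1(\alpha)$ and

$$r_2(\alpha)=\sqrt{\frac{\alpha+2(T_1-\mu)}{\alpha+2\tau}},\qquad r_3(\alpha)=\sqrt{\frac{\alpha}{\alpha+\tau+2(\rho-T_2)}}.$$

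They come from three choices of $q$ in Lemma 3.1. The way (T) is combined with (M) and (PM) below follows [2]; see also [8, Theorem 1].

**Proposition 3.1.** *Let $X$ be closed and convex, and let $\bar x\in X$ satisfy $f(\bar x,y)\ge0$ for all $y\in X$. If (H$i$) holds for some $i\in\{1,2,3\}$, then*

$$\|m(u,X)-\bar x\|\le r_i(\alpha)\|u-\bar x\|\qquad\forall\,u\in\mathbb R^n.$$

*Proof.* Put $a=m(u,X)$. In each case Lemma 3.1 is used with $p=g_u$ and $b=\bar x$.

(H1) Take $q=g_{\bar x}$. Lemma 3.2 gives $m(\bar x,X)=\bar x$, so the claim is (2), whose proof did not use (LB).

(H2) Take $q=f(\bar x,\cdot)$, which $\bar x$ minimizes on $X$. Then

$$\begin{aligned}\Big(\frac\alpha2+\tau\Big)\|a-\bar x\|^2&\le f(u,\bar x)+[f(\bar x,a)-f(u,a)]+\frac\alpha2\|u-\bar x\|^2-\frac\alpha2\|u-a\|^2\\&\le f(u,\bar x)+f(\bar x,u)+\Big(\frac\alpha2+T_1\Big)\|u-\bar x\|^2\\&\le\Big(\frac\alpha2+T_1-\mu\Big)\|u-\bar x\|^2.\end{aligned}$$

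The second step uses (T) at $(\bar x,u,a)$ and $\alpha\ge2T_2$, and the third uses (M). Choosing $u\ne\bar x$ also shows that the radicand of $r_2(\alpha)$ is nonnegative.

(H3) Take $q=0$, which every point of $X$ minimizes. Then

$$\begin{aligned}\frac{\alpha+\tau}2\|a-\bar x\|^2&\le[f(u,\bar x)-f(u,a)]+\frac\alpha2\|u-\bar x\|^2-\frac\alpha2\|u-a\|^2\\&\le f(a,\bar x)+T_2\|a-\bar x\|^2+\frac\alpha2\|u-\bar x\|^2\\&\le(T_2-\rho)\|a-\bar x\|^2+\frac\alpha2\|u-\bar x\|^2.\end{aligned}$$

The second step uses (T) at $(u,a,\bar x)$ and $\alpha\ge2T_1$, and the third uses (PM) with $f(\bar x,a)\ge0$. Rearranging gives the claim. □

**Theorem 3.2** ([2, Theorems 3.2 and 3.3]). *Let $\bar x$ solve (QEP), and assume (LB) and (H$i$) with $i\in\{2,3\}$. If $\Lambda(\alpha)+r_i(\alpha)<1$, then the iterates converge to $\bar x$ linearly with rate $\Lambda(\alpha)+r_i(\alpha)$.*

*Proof.* By (LB) and Proposition 3.1 with $X=C(\bar x)$,

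$$\|x^{k+1}-\bar x\|\le\|x^{k+1}-m(x^k,C(\bar x))\|+\|m(x^k,C(\bar x))-\bar x\|\le[\Lambda(\alpha)+r_i(\alpha)]\|x^k-\bar x\|.\qquad\square$$

## 4 Convergence under (EAS)

In [2], condition (LB) is alternatively replaced by the existence of an anchor solution.

**Assumption (EAS):** there are a closed convex set $K$ and a point $x^*$ such that $x^*\in C(z)\subseteq K$ and $f(x^*,z)\ge0$ for every $z\in K$.

**Theorem 4.1** ([2, Theorems 4.1–4.3]). *Assume (EAS) and (H$i$) with $i\in\{1,2,3\}$. If $x^0\in K$ and $r_i(\alpha)<1$, then the iterates converge to $x^*$ linearly with rate $r_i(\alpha)$.*

*Proof.* By induction, $x^k\in K$ for all $k$, since $x^{k+1}\in C(x^k)\subseteq K$. Hence $x^*\in C(x^k)$ and $f(x^*,\cdot)\ge0$ on $C(x^k)$. Proposition 3.1 with $X=C(x^k)$ and $u=x^k$ gives $\|x^{k+1}-x^*\|\le r_i(\alpha)\|x^k-x^*\|$. □

**Remark 4.1.** The hypothesis $\tau+\mu>T_1$ of [2, Theorem 4.2] is equivalent to $r_2(\alpha)<1$. The hypothesis $\tau+2\rho>2T_2$ of [2, Theorem 4.3], where the modulus in (PM) is written $\mu$, is part of (H3) and implies $r_3(\alpha)<1$. Both statements are therefore covered in full.
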